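# Inner Iteration Lower Bounds for Sampled Limited Memory Methods with LSQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampled limited memory method `slimLS` of Chung, Chung, Slagel and Tenorio preconditions each row-action step with the previous $r$ sampled blocks. Their convergence theorem covers exact steps with $r=0$, while their implementation computes the steps by LSQR. We determine how far the theorem extends to such an implementation, assuming independent sampling, constant damping and exact arithmetic. Without memory, any number of inner iterations gives convergence on consistent systems. For every $r\ge1$ and every sufficiently small LSQR tolerance, we construct a consistent system in two unknowns on which the iterates diverge almost surely, although the inner condition numbers are bounded in terms of $r$ alone. Let $\kappa$ be the standard bound on these condition numbers. For fixed $r\ge1$, the smallest fixed number $q\ge2$ of LSQR iterations that guarantees convergence has order $\kappa$, rather than $\sqrt\kappa$. MINRES on the dual system, with a computable stopping test, restores linear convergence up to a horizon with $O(\sqrt\kappa\,\ln(r+2))$ inner iterations.

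## 1. Introduction

Large tomographic reconstructions are often computed from one block of measurements at a time. A single block may have hundreds of thousands of rows, so the subproblem that defines a step must itself be solved iteratively. It is then important to know when this inner iteration may be stopped.

Let $A\in\mathbb R^{m\times n}$ have full column rank and let $x_{\rm LS}$ minimize $\|Ax-b\|$. Unmarked norms are Euclidean or spectral. The rows are partitioned into blocks of size $\ell$, and the blocks $(A_k,b_k)$, $k\ge1$, are drawn independently and uniformly. We put $A_k=0$ for $k\le0$. For a memory level $r\ge0$ and a damping parameter $\alpha>0$, write $\epsilon=1/\alpha$ and

$$
M_k=\begin{bmatrix}A_{k-r}\\ \vdots\\ A_{k-1}\\ A_k\end{bmatrix},\qquad
f_k=\begin{bmatrix}0\\ \vdots\\ 0\\ A_kx_{k-1}-b_k\end{bmatrix},\qquad
H_k=\epsilon I+M_k^\top M_k,\qquad g_k=M_k^\top f_k .
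$$

The `slimLS` method [3], with constant damping and the identity as damping matrix, subtracts $s_k^*=H_k^{-1}g_k$ from $x_{k-1}$. This step minimizes

$$
J_k(s)=\|M_ks-f_k\|^2+\epsilon\|s\|^2 , \tag{1}
$$

and in [3, Section 4.2] it is computed by LSQR [14]. In exact arithmetic, starting from zero, the $j$-th LSQR iterate $s_k^{(j)}$ minimizes $J_k$ over

$$\mathcal K_j(H_k,g_k)=\operatorname{span}\{g_k,H_kg_k,\dots,H_k^{j-1}g_k\}.$$

We study the *truncated* `slimLS` method

$$
x_k=x_{k-1}-s_k,\qquad s_k=s_k^{(q_k)}, \tag{2}
$$

where the count $q_k\ge1$ may depend on the samples drawn up to iteration $k$.

Theorem 3.1 of [3] gives linear convergence up to a horizon for every $\alpha$, provided that $r=0$ and the steps are exact. We show that either restriction can be removed on consistent systems, but that removing both can lead to divergence. Let $A_{\max}$ be the largest squared norm of a block, so that

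$$\kappa=1+(r+1)\alpha A_{\max}$$

bounds the condition number of every $H_k$. For $r\ge1$ and a fixed count $q_k=q$, our results on consistent systems are as follows, where $C_r$ depends only on $r$.

| LSQR iterations per step | Behavior |
|---|---|
| $q=1$ | always converges |
| $2\le q\le \kappa/C_r$ | can diverge almost surely |
| $q\ge\kappa\ln(16(r+1))$ | always converges |

The middle range extends far beyond the $O(\sqrt\kappa\ln\kappa)$ iterations that reach any fixed relative accuracy. In our examples, every step can be correct to any prescribed number of digits. We also show that no fixed small tolerance in the LSQR stopping test is safe, and that a test on the dual residual is.

Section 2 reviews related work, and Section 3 states the results. Section 4 explains the mechanism and its computational consequences. Section 5 concludes.

## 2. Previous works on inexact row-action methods

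For $r=0$, `slimLS` is the damped block Kaczmarz method. Goldshlager, Hu and Lin [6] sharpened the bias and variance bounds of [3] for this method with exact steps. Loizou and Richtárik [11] proved linear convergence of inexact sketch-and-project methods, including block Kaczmarz with conjugate gradient inner solves. Their analysis is the closest to the question studied here. Dereziński, Needell, Rebrova and Yang [5, Theorem 2.1] allow inexact damped projections in an accelerated method, with an accuracy tied to the outer convergence rate. In these works, the matrix and the residual of each subproblem come from the same rows.

A fixed relative accuracy suffices in several other settings. Examples are the local convergence of inexact Newton methods [4] and the hybrid proximal method of Solodov and Svaiter [17]. Subsampled Newton-CG [1, Section 3] and Newton methods with averaged Hessians [9, 12] use sampled curvature, but the cited analyses assume the full gradient.

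With $r\ge1$, `slimLS` combines curvature from several blocks with the gradient of only one. For single rows it is essentially the pseudo affine projection algorithm of adaptive filtering [2]. We know of no earlier divergence example or inner iteration lower bound for (2).

Several of our ingredients are classical. Conjugate gradients can be slow to detect an eigenvalue that has little weight in the right-hand side; see [10, 18] for the role of Ritz values. The polynomial arguments follow the theory of Krylov methods for ill-posed problems [7], and Proposition 3.1 is a damped analogue of the error monotonicity in [8]. Our energy identity is of the kind used for affine projection filters [16]. The dual form of damped least squares is standard [15], and our stopping test is in the spirit of [17].

## 3. Convergence properties of truncated `slimLS`

All proofs are given in Appendix B. We write $e_k=x_k-x_{\rm LS}$ and $L=r+1$. With the matrix $B$ of [3], define

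$$
B=\mathbb E\,(\epsilon I+A_k^\top A_k)^{-1}A_k^\top A_k,\qquad \mu=\lambda_{\min}(B)\in(0,1).
$$

We say that LSQR is run *with tolerance $\tau$* if it stops at the first $j\ge1$ for which $s=s_k^{(j)}$ satisfies

$$
\|g_k-H_ks\|\le\tau\,\nu\,J_k(s)^{1/2}. \tag{3}
$$

Here $\nu$ is any estimate of $\|H_k\|^{1/2}$ that is correct within a factor of two. This is the least squares test of Paige and Saunders [14].

Their test for compatible systems, $J_k(s)^{1/2}\le\tau(\|f_k\|+\nu\|s\|)$, plays no role. By (A.1) its right side is at most $3\tau\sqrt{\kappa J_k(s)}$, and all tolerances below satisfy $3\tau\sqrt\kappa<1$. We impose no limit on the condition estimate.

There are two cases in which truncation cannot cause divergence.

**Proposition 3.1.** *Let $Ax=b$ be consistent. If $r=0$, or if $q_k=1$ for all $k$, then the iterates (2) satisfy*

$$
\|e_k\|^2+\|s_k\|^2\le\|e_{k-1}\|^2
\qquad\text{and}\qquad
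\mathbb E\|e_k\|^2\le(1-\mu^2/\kappa^2)^k\|e_0\|^2 .
$$

The main result shows what happens outside these cases.

**Theorem 3.2.** *For every $r\ge1$ there is a constant $C_r\ge10$ with the following properties. In both parts $x_0=0$, and the system is consistent, has full column rank, and consists of copies of three blocks.*

*(i) For every $0<\tau\le1/C_r$ there are a system with $n=2$, $\ell=1$ and a damping parameter such that $\kappa\le C_r$, $\mu\ge\tau^2/C_r$, and LSQR with tolerance $\tau$ gives*

$$\liminf_{k\to\infty}\frac1k\ln\|e_k\|\ge\frac{\tau^2}{C_r}\qquad\text{almost surely.}$$

*(ii) For every integer $q\ge2$ and every $\eta_0>0$ there are a system with $n=q+1$, $\ell=q$ and a damping parameter such that $\kappa\le C_rq$ and the following holds. For any choice of counts $2\le q_k\le q$, every step satisfies $\|s_k-s_k^*\|\le\eta_0\|s_k^*\|$, and*

$$\liminf_{k\to\infty}\frac1k\ln\|e_k\|>0\qquad\text{almost surely.}$$

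These matrices are ill-conditioned, and the growth is exponential but slow. When $\alpha$ is large, the growth can be arbitrarily fast while the condition number of $A$ stays bounded.

**Theorem 3.3.** *For every $r\ge1$ there is a constant $C_r$ with the following property. For every $q\ge2$ and all $\alpha\ge\alpha_0(r,q)$, there is a consistent system with $A_{\max}\le4$ and $\operatorname{cond}(A)\le C_r\sqrt q$ such that, for every $x_0\ne x_{\rm LS}$ and any choice of counts $2\le q_k\le q$,*

$$\liminf_{k\to\infty}\frac1k\ln\|e_k\|\ge\frac{\ln\alpha}{C_r}\qquad\text{almost surely.}$$

To see that Theorem 3.2 is sharp, we need sufficient conditions for convergence. They involve the dual matrix $K_k=\epsilon I+M_kM_k^\top$, for which $s_k^*=M_k^\top K_k^{-1}f_k$. The next theorem allows inconsistent systems and any inner solver.

**Theorem 3.4.** *Let $r\ge0$, $\alpha>0$ and $x_k=x_{k-1}-s_k$, where $s_k$ is determined by the first $k$ samples. Suppose that each step satisfies at least one of the conditions*

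$$
s_k=M_k^\top\lambda_k\quad\text{with}\quad\|f_k-K_k\lambda_k\|\le\frac{J_k(s_k)^{1/2}}{16L}, \tag{4}
$$

$$
\|g_k-H_ks_k\|^2\le\frac{\epsilon\mu}{32}\,J_k(s_k). \tag{5}
$$

*Then, with $c=\min\{\mu/8,\ 1/(34L^2)\}$ and $\sigma^2=\mathbb E\|A_kx_{\rm LS}-b_k\|^2$,*

$$
\mathbb E\|e_k\|^2\le(1+c)^{-k}\|e_0\|^2+3\alpha c^{-1}\sigma^2. \tag{6}
$$

Exact steps satisfy both conditions, so exact `slimLS` converges on all of our examples. We make no claim that the rate or the horizon in (6) is optimal.

**Corollary 3.5.** *The bound (6) holds for each of the following inner solvers.*

*(i) LSQR with $q_k\ge\kappa\ln(16L)$ iterations.*

*(ii) LSQR with a tolerance $\tau\le\sqrt{\mu/(128\kappa)}$.*

*(iii) MINRES [13] applied to $K_k\lambda=f_k$ from zero, with $s_k=M_k^\top\lambda$, stopped as soon as (4) holds. This takes at most $\sqrt\kappa\,\ln(64L)$ iterations.*

For fixed $r\ge1$, the upper and lower bounds match in two senses. First, let $q^*(\bar\kappa)$ be the smallest fixed count $q\ge2$ that gives convergence on all consistent problems with $\kappa\le\bar\kappa$. Then

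$$
\bar\kappa/C_r< q^*(\bar\kappa)\le\lceil\bar\kappa\ln(16L)\rceil .
$$

Second, consider consistent problems with $\kappa\le C_r$ and $\mu\ge\mu_0$, where $\mu_0\le C_r^{-3}$. Every tolerance up to $\sqrt{\mu_0/(128C_r)}$ is safe, and the tolerance $\sqrt{C_r\mu_0}$ is not. Thus the range of safe small tolerances is set by the conditioning of the whole problem, even when the subproblems have bounded condition numbers.

## 4. Mechanism and implementation

### 4.1. An illustrative example

The following first-order calculation motivates the proof of Theorem 3.2 and is not part of it. Take rows $\sqrt{w_k}\,(1,\delta c_k)$ with weights $w_k$, slopes $c_k$ and small $\delta$. Write the error as $(y,z)$ with $y=-\delta zu$. The coordinate $y$ is well determined by the data, while $z$ is barely visible.

Let $W_k$ be the total weight of the blocks in $M_k$, and let $\bar c_k$ be their weighted mean slope. For small $\epsilon$, an exact step gives approximately

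$$
u_k=u_{k-1}+\frac{w_k}{W_k}(c_k-u_{k-1}) \tag{7}
$$

and multiplies $z$ by approximately $1+\alpha\delta^2D_k$, where

$$
D_k=w_k(c_k-\bar c_k)(u_{k-1}-c_k). \tag{8}
$$

Let $r=1$ and visit the three rows below cyclically, with $w\to\infty$.

| $(w_k,c_k)$ | $u_{k-1}$ | $D_k$ | heavy row in $M_k$ |
|---|---|---|---|
| $(w,1)$ | $2/3$ | $-1/3$ | yes |
| $(1,0)$ | $1$ | $-1$ | yes |
| $(2,1/2)$ | $1$ | $+1/6$ | no |

The third step increases $|z|$, and in the exact method the other two more than compensate. However, when the heavy row is present, the slow component is a smaller part of the subproblem. For a suitable tolerance, LSQR then stops after one iteration, having updated $y$ correctly and left $z$ almost unchanged. Only the expanding step is carried out in full.

Under independent sampling the two light rows also occur in the opposite order, which is contracting. Their unequal weights prevent the two effects from cancelling (Lemma B.1).

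### 4.2. Computational considerations

The test (3) measures $g_k-H_ks$. For $s=M_k^\top\lambda$ this equals $M_k^\top\xi$, where $\xi=f_k-K_k\lambda$. Multiplication by $M_k^\top$ hides the part of $\xi$ that belongs to small singular values. The test (4) measures $\xi$ itself and needs no information about $\mu$.

A dual MINRES iteration uses one product with $M_k$ and one with $M_k^\top$, as an LSQR iteration does. Given $\xi$, the test needs no further products, since

$$
J_k(M_k^\top\lambda)=\|\xi\|^2+\epsilon\,\lambda^\top(f_k+\xi). \tag{9}
$$

## 5. Conclusions

The convergence theorem of [3] does not extend to positive memory with arbitrarily truncated LSQR steps. For fixed $r\ge1$ and constant damping, a fixed count $q\ge2$ must be of order $\kappa$ to guarantee convergence, whereas a dual solver needs only $O(\sqrt\kappa)$ iterations. These are worst-case, long-run statements in exact arithmetic, and they do not conflict with the one-epoch tomography experiments in [3]. Our constants $C_r$ are large. Their optimal dependence on $r$, and the case of decaying damping, remain open.

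## Appendix A. Properties of the LSQR step

We drop the index $k$ and write $\|s\|_H^2=s^\top Hs$. The spectra of $H$ and $K$ lie in $[\epsilon,\epsilon\kappa]$. Identity (9) follows by substituting $MM^\top\lambda=f-\xi-\epsilon\lambda$ in (1). With $\xi=0$ it gives

$$
J(s^*)=\epsilon f^\top K^{-1}f\ge\|f\|^2/\kappa. \tag{A.1}
$$

We use the following standard facts [10]. The iterate $s=s^{(j)}$ minimizes $\|s-s^*\|_H$ over $\mathcal K_j=\mathcal K_j(H,g)$, and $g-Hs\perp\mathcal K_j$. If $\mathcal K_j$ is invariant under $H$, in particular if $\dim\mathcal K_j<j$, then $s=s^*$. If $\dim\mathcal K_j=j$, then

$$
s^*-s=\phi(H)s^*,\qquad \phi(t)=\prod_{i=1}^j(1-t/\vartheta_i), \tag{A.2}
$$

where the Ritz values $\vartheta_i$ are the eigenvalues of the compression of $H$ to $\mathcal K_j$.

**Lemma A.1.** *Let $s=s^{(j)}$ with $j\ge1$.*

*(i) We have $s^\top Hs=s^\top g=J(0)-J(s)$ and $\|s\|\ge\|g\|/\|H\|$.*

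*(ii) We have $s=M^\top\lambda$ for a vector $\lambda$ whose residual $\xi=f-K\lambda$ satisfies $\xi^\top\lambda\ge0$. If $j\ge\kappa/2$, then also $\|\xi\|\le e^{-j/\kappa}J(s^*)^{1/2}$.*

*Proof.* (i) The identities follow from $g-Hs\perp s$. They give

$$\|H\|\,\|s\|^2\ge J(0)-J(s)\ge J(0)-J(g/\|H\|)\ge\|g\|^2/\|H\|.$$

(ii) If $\dim\mathcal K_j<j$, take $\lambda=K^{-1}f$. Otherwise let $\psi(t)=(1-\phi(t))/t$ and $\lambda=\psi(K)f$. Since $HM^\top=M^\top K$, we have $s=M^\top\lambda$ and $\xi=\phi(K)f$.

The relation $M^\top\xi\perp\mathcal K_j$ says that $\xi\perp(K-\epsilon I)h(K)f$ for every polynomial $h$ of degree less than $j$. Hence

$$
\xi^\top h(K)f=h(\epsilon)\,\xi^\top f\qquad\text{whenever }\deg h\le j. \tag{A.3}
$$

Because $\mathcal K_j\subset\operatorname{range}(M^\top)$, the Ritz values lie in $(\epsilon,\epsilon\kappa]$. Therefore $0<\phi(\epsilon)\le e^{-j/\kappa}$. Taking $h=\phi$ gives $\|\xi\|^2=\phi(\epsilon)\xi^\top f$. Taking $h=\psi$ then gives $\xi^\top\lambda=\psi(\epsilon)\xi^\top f\ge0$.

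Finally, let $j\ge\kappa/2$ and take $h(t)=(1-x/\kappa)^j$, where $t=\epsilon(1+x)$. On the spectrum of $K$ we have $h(t)^2\le e^{-x}\le\epsilon/t$, so $\|h(K)f\|^2\le J(s^*)$ by (A.1). By (A.3),

$$\|\xi\|^2=\phi(\epsilon)\,\xi^\top h(K)f\le e^{-j/\kappa}\|\xi\|\,J(s^*)^{1/2}.\qquad\square$$

## Appendix B. Proofs for Section 3

Let $\mathcal F_k$ denote the $\sigma$-algebra generated by the first $k$ samples.

### Proof of Proposition 3.1

The first inequality is equivalent to $e_k^\top s_k\ge0$. If $r=0$, then in the notation of Lemma A.1 we have $A_ke_k=f-Ms=\epsilon\lambda+\xi$. Thus $e_k^\top s_k=\epsilon\|\lambda\|^2+\xi^\top\lambda\ge0$.

If $q_k=1$ and $g\neq0$, then $s_k=tg$ with $t=\|g\|^2/g^\top Hg$. Since

$$\|g\|^4=\big((A_ke_{k-1})^\top A_kg\big)^2\le\|A_ke_{k-1}\|^2\,g^\top Hg,$$

we obtain $\|s_k\|^2\le t\|A_ke_{k-1}\|^2=e_{k-1}^\top s_k$, as required.

By Lemma A.1(i), $\|s_k\|\ge\alpha\|g_k\|/\kappa$. Since $\alpha\,\mathbb EA_k^\top A_k\succeq B$, Jensen's inequality gives $\mathbb E[\|s_k\|^2\mid\mathcal F_{k-1}]\ge(\mu/\kappa)^2\|e_{k-1}\|^2$. The second inequality follows. $\square$

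### A scalar recursion

Fix $r\ge1$ and parameters $w\ge2$, $0<\gamma<1$ and $0<p<1/2$. Let the pairs $(w_k,c_k)$, $k\ge1$, be independent, with

$$
(w_k,c_k)=\begin{cases}(w,1)&\text{with probability }1-2p\quad\text{(heavy)},\\ (2,\gamma)&\text{with probability }p\quad\text{(light)},\\ (1,0)&\text{with probability }p\quad\text{(light)}.\end{cases}
$$

Put $w_k=c_k=0$ for $k\le0$, and let

$$W_k=\sum_{i=k-r}^kw_i,\qquad \bar c_k=W_k^{-1}\sum_{i=k-r}^kw_ic_i.$$

The window $k-r,\dots,k$ is *heavy* if it contains a heavy sample and *light* otherwise. Let $\chi_k$ be the indicator that it is light. Define $u_k$ and $D_k$ exactly by (7) and (8), with $u_0=0$. Then $0\le u_k\le1$ and $|D_k|\le w$.

**Lemma B.1.** *There are $\gamma$, a rational $p$, and $\Gamma>0$, depending only on $r$, such that for all sufficiently large $w$,*

$$\lim_{N\to\infty}\frac1N\sum_{k=1}^N\chi_kD_k\ge\Gamma\qquad\text{almost surely.}$$

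*Proof.* Since $w_k/W_k\ge1/(Lw)$, the recursion (7) forgets its initial value geometrically. By the ergodic theorem, the limit equals $\mathbb E\chi_kD_k$ for the stationary solution driven by a two-sided independent sequence. We work with that solution.

Every run of consecutive heavy windows is almost surely finite. In its first window only the newest sample is heavy, so $1-u\le2r/w$ after that step. Each further step of the run increases $1-u$ by at most $2/w$. Hence $u\to1$ throughout the run as $w\to\infty$. Since $|\chi_kD_k|\le2$, dominated convergence gives $\mathbb E\chi_kD_k\to E_\infty$, where $E_\infty$ is the same expectation with $u$ reset to $1$ at every heavy window. It suffices to make $E_\infty>0$.

Window $k$ is the $j$-th of a run of light windows with probability $(1-2p)(2p)^{r+j}$. On this event the last $r+j$ samples are independent and uniform on the two light types. Put

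$$
X_k=\frac{w_k(c_k-\bar c_k)}{\gamma},\qquad \Pi_k=\prod_{i=k-j+1}^{k-1}\Big(1-\frac{w_i}{W_i}\Big).
$$

Neither depends on $\gamma$, and $|X_k|\le2$. As $u_{k-j}=1$ and light slopes lie in $[0,\gamma]$, we have $|u_{k-1}-c_k-\Pi_k|\le\gamma$. Therefore

$$
E_\infty\ge\gamma\sum_{j\ge1}(1-2p)(2p)^{r+j}F_j-2\gamma^2, \tag{B.1}
$$

where $F_j$ is the conditional mean of $X_k\Pi_k$ on this event. The numbers $F_j$ depend only on $r$ and $j$, and $|F_j|\le2$.

The total $W_k$ determines how many samples of each light type are in the window. The terms $w_i(c_i-\bar c_k)$ sum to zero over the window, so by exchangeability $X_k$ has mean zero given $W_k$. Thus $F_1=0$.

For $j=2$, let $w'=w_{k-r-1}$, which is independent of the window. Then $W_{k-1}=W_k-w_k+w'$, and exchangeability gives

$$
\mathbb E[\Pi_k\mid W_k,w_k,w']=1-\frac1r\cdot\frac{W_k-w_k}{W_k-w_k+w'} .
$$

For fixed $W_k$ and $w'$, this is strictly increasing in $w_k$. If both light types are present, $X_k$ is positive for $w_k=2$ and negative for $w_k=1$. Otherwise $X_k=0$. Since $X_k$ has conditional mean zero, it follows that $F_2>0$.

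Choose a rational $p$ so small that the sum in (B.1) is positive. Then choose $\gamma$ so small that the right side of (B.1) is positive, and set $\Gamma=E_\infty/2$. $\square$

### Proof of Theorem 3.2

**Construction.** Take $p,\gamma,\Gamma$ from Lemma B.1 and put $\Psi_0=\tfrac12\gamma(2L)^{-3/2}$. Fix $w$ so large that the lemma applies and $\sqrt{2r/w}\le\Psi_0/9$.

Let $\epsilon\le1$. For part (i), set $\ell=1$ and $\eta=0$. For part (ii), set $\ell=q$ and let $0<\eta\le\epsilon$. Let

$$a=\ell^{-1/2}(1,\dots,1)^\top,\qquad Z=\ell^{-1}\operatorname{diag}(1,\dots,\ell),$$

and define the three blocks by

$$
A_k=Q_k^{1/2}\,[\,I\quad\delta c_ka\,],\qquad
Q_k=\begin{cases}wI+\eta Z&\text{for a heavy sample},\\ w_kI&\text{for a light sample}.\end{cases}
$$

Since $p$ is rational, repeating the blocks realizes their probabilities under uniform sampling. The blocks with slopes $0$ and $1$ together have full column rank. Write $e_k=(y_k,z_k)\in\mathbb R^\ell\times\mathbb R$, and take $b=A\,(0,\dots,0,-1)^\top$, so that $y_0=0$ and $z_0=1$.

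We choose $\epsilon$, then $\eta$, and finally a sufficiently small $\delta>0$. Below, $C$ denotes constants that depend only on $r$. Constants in $O(\cdot)$ may also depend on $\ell,\epsilon,\eta$, but not on $\delta$, $k$, the samples or the counts. Only finitely many windows occur, so all expansions are uniform.

**Step 1: a single iteration.** Put

$$
\rho=y_{k-1}+\delta c_kz_{k-1}a,\qquad S=\sum_iQ_i,\qquad h=S^{-1}\sum_ic_iQ_ia,
$$

with sums over the samples in the window. Then $S\succeq I$, $\|S-W_kI\|\le L\eta$ and $\|h-\bar c_ka\|\le C\eta$. Moreover,

$$
H=\epsilon I+\begin{bmatrix}S&\delta Sh\\ \delta h^\top S&O(\delta^2)\end{bmatrix},\qquad
g=\begin{bmatrix}Q_k\rho\\ \delta c_ka^\top Q_k\rho\end{bmatrix}.
$$

At $\delta=0$ the smallest eigenvalue of $H$ is simple. By first-order perturbation it equals $\epsilon'=\epsilon+O(\delta^2)$, with unit eigenvector $(-\delta h,1)+O(\delta^2)$. Let $U$ be the plane rotation that takes the last coordinate vector to this eigenvector. Then

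$$
U=\begin{bmatrix}I&-\delta h\\ \delta h^\top&1\end{bmatrix}+O(\delta^2),\qquad
U^\top HU=\begin{bmatrix}\epsilon I+S+O(\delta^2)&0\\0&\epsilon'\end{bmatrix},
$$

and $U^\top g=(\tilde g_1,\tilde g_2)$ with

$$
\tilde g_1=Q_k\rho+O(\delta^2\|\rho\|),\qquad
\tilde g_2=\delta(c_ka-h)^\top Q_k\rho+O(\delta^2\|\rho\|).
$$

Let $s$ be any LSQR iterate with $j\ge1$, and write $U^\top s=(\tilde s_1,\tilde s_2)$. Comparison with the vector $g/(\epsilon+W_k)\in\mathcal K_1$ gives

$$
\|s-s^*\|_H\le(C\eta+O(\delta))\|\rho\|. \tag{B.2}
$$

All Ritz values are at least $\epsilon'$. By (A.2),

$$
\tilde s_2=\theta_k\,\tilde g_2/\epsilon'\quad\text{with }0\le\theta_k\le1,
\qquad\text{and}\qquad
\theta_k\le\sum_{i=1}^j\frac{\epsilon'}{\vartheta_i}\quad\text{if }\dim\mathcal K_j=j. \tag{B.3}
$$

In the original coordinates, $s_y=\tilde s_1+O(\delta^2\|\rho\|)$ and $s_z=\tilde s_2+\delta h^\top\tilde s_1+O(\delta^2\|\rho\|)$. Using $\eta\le\epsilon$ and $\delta=\alpha\delta\epsilon$, we obtain for small $\delta$

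$$
\Big\|s_y-\frac{w_k}{W_k}\rho\Big\|\le C\epsilon\|\rho\|,\qquad
\Big|\frac{s_z}{\alpha\delta}-\theta_kw_k(c_k-\bar c_k)\,a^\top\rho\Big|\le C\epsilon\|\rho\|. \tag{B.4}
$$

If $\rho=0$, the step vanishes and (B.4) holds with $\theta_k=\chi_k$.

Since $\|s^*\|\ge\|\rho\|/C$, (B.2) and (B.3) also give

$$\|s-s^*\|\le(C\eta+O(\delta))\|s^*\|.$$

For small $\eta$ and $\delta$, this is the accuracy asserted in part (ii).

**Step 2: comparison with the scalar recursion.** Put $v_k=-y_k/(\delta z_k)$. We claim that, if $\epsilon$ is small in terms of $r$, then for all $k$

$$
z_k>0,\qquad\|v_k-u_ka\|\le C_1\epsilon\le1, \tag{B.5}
$$

where $C_1$ depends only on $r$. This is true for $k=0$.

Suppose that it is true for $k-1$. Then $\rho=\delta z_{k-1}(c_ka-v_{k-1})$ and $\|c_ka-v_{k-1}\|\le2$. By (B.4), $z_k/z_{k-1}=1+O(\delta^2)$. Now

$$v_k=\frac{z_{k-1}}{z_k}\Big(v_{k-1}+\frac{s_y}{\delta z_{k-1}}\Big),$$

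so (B.4) and (7) yield

$$\|v_k-u_ka\|\le\Big(1-\frac1{Lw}\Big)\|v_{k-1}-u_{k-1}a\|+C\epsilon .$$

This proves (B.5) with $C_1=LwC$. Inserting (B.5) in the second estimate of (B.4) gives

$$
\ln(z_k/z_{k-1})\ge\alpha\delta^2(\theta_kD_k-C\epsilon). \tag{B.6}
$$

Steps 3 and 4 show that (B.4) holds with a value of $\theta_k\in[0,1]$ for which

$$
\theta_kD_k\ge\chi_kD_k-C\ell\epsilon. \tag{B.7}
$$

Granting this, take $\epsilon=1/(C_2\ell)$ with $C_2$ large in terms of $r$. Then (B.6), (B.7) and Lemma B.1 give

$$
\liminf_{k\to\infty}\frac1k\ln z_k\ge\tfrac12\alpha\delta^2\Gamma\qquad\text{almost surely.} \tag{B.8}
$$

Also $\kappa\le C\ell$, because $A_{\max}\le2(w+1)$. In proving (B.7) we may assume that $\rho\ne0$.

**Step 3: part (i).** Here $g=w_k\rho\,(1,\delta c_k)$. For $j=1$ the Ritz value is $\vartheta_1=\epsilon+W_k+O(\delta^2)$, and $\|H\|$ has the same expansion. With $s^{(1)}=g/\vartheta_1$, direct calculation gives

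$$
g-Hs^{(1)}=w_k\rho\Big[\Big(0,\ \frac{\delta W_k(c_k-\bar c_k)}{\epsilon+W_k}\Big)+O(\delta^2)\Big],\qquad
J(s^{(1)})=w_k\rho^2\Big[1-\frac{w_k}{\epsilon+W_k}+O(\delta^2)\Big].
$$

Consequently

$$
\frac{\|g-Hs^{(1)}\|}{\|H\|^{1/2}J(s^{(1)})^{1/2}}=\delta\Psi_k+O(\delta^2),\qquad
\Psi_k=\frac{W_k\,|c_k-\bar c_k|}{\epsilon+W_k}\sqrt{\frac{w_k}{\epsilon+W_k-w_k}}. \tag{B.9}
$$

Set $\delta=3\tau/\Psi_0$. In this part all constants depend only on $r$, so $\delta$ is sufficiently small whenever $\tau\le1/C_r$ with $C_r$ large.

*Heavy windows.* If the newest sample is light, then $W_k-w_k\ge w$ and $\Psi_k\le\sqrt{2/w}$. If it is heavy, let $W'\le2r$ be the total weight of the light samples. Then $|c_k-\bar c_k|\le W'/w$ and $W_k-w_k\ge W'$, so $\Psi_k\le\sqrt{2r/w}$.

In both cases $\delta\Psi_k\le\tau/3$, and the ratio in (B.9) is less than $\tau/2$. Hence (3) holds after one iteration. By (B.3), $\theta_k\le2\epsilon$, which gives (B.7).

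*Light windows.* If $c_k=\bar c_k$, then $D_k=0$ and (B.7) is immediate. Otherwise $|c_k-\bar c_k|\ge\gamma/(2L)$, and hence $\Psi_k\ge\Psi_0$. The ratio in (B.9) then exceeds $2\tau$, so (3) fails after one iteration. The second iterate is exact because $n=2$. Thus $\theta_k=1$ and (B.7) holds.

Finally, $\mathbb EA_k^\top A_k$ has trace at most $C$ and determinant

$$\delta^2\big(\mathbb Ew_k\,\mathbb Ew_kc_k^2-(\mathbb Ew_kc_k)^2\big)\ge\delta^2/C.$$

As $B\succeq(\epsilon+A_{\max})^{-1}\mathbb EA_k^\top A_k$, we get $\mu\ge\delta^2/C$. Together with (B.8), this proves part (i).

**Step 4: part (ii).** *Light windows.* Here $S=W_kI$. The polynomial

$$\phi_0(t)=\Big(1-\frac t{\epsilon'}\Big)\Big(1-\frac t{\epsilon+W_k}\Big)$$

satisfies $\|\phi_0(H)\|=O(\delta^2)$, and $s^*-\phi_0(H)s^*\in\mathcal K_2$. Since $q_k\ge2$, it follows that $s-s^*=O(\delta^2\|\rho\|)$. Hence (B.4) holds with $\theta_k=1$, which gives (B.7).

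*Heavy windows.* If $|c_k-u_{k-1}|\le2C_1\epsilon\sqrt q$, then $|D_k|\le Cq\epsilon$ and (B.7) holds. Otherwise, by (B.5), every coordinate of $c_ka-v_{k-1}$ has modulus at least $C_1\epsilon$. Every coordinate of $Q_k\rho$ then has modulus at least $C_1\epsilon\|\rho\|/2$.

In a heavy window, $S$ is diagonal with distinct entries. The square matrix

$$[\,Q_k\rho,\ SQ_k\rho,\ \dots,\ S^{q-1}Q_k\rho\,]$$

is therefore $\operatorname{diag}(Q_k\rho)$ times an invertible Vandermonde matrix. Its smallest singular value is at least $\|\rho\|$ times a positive constant independent of $\delta$ and $k$. On the other hand,

$$(H-\epsilon I)^ig=(S^iQ_k\rho,\ 0)+O(\delta\|\rho\|),\qquad 0\le i<q.$$

For small $\delta$, it follows that $\dim\mathcal K_q=q$ and that every unit vector in $\mathcal K_q$ has last coordinate $O(\delta)$. Since $S\succeq I$, all Ritz values of $H$ on $\mathcal K_j$, $j\le q$, are at least $1/2$. By (B.3), $\theta_k\le3q\epsilon$. This gives (B.7), and (B.8) proves part (ii). $\square$

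### Proof of Theorem 3.3

**Construction.** Write the error as $(y,v,z)\in\mathbb R\times\mathbb R^q\times\mathbb R^N$, where $N$ will be chosen in terms of $r$ alone. Put

$$\hat z=(v,z),\qquad n=1+q+N,\qquad \eta=\frac1{6n\sqrt q}.$$

A sample consists of a uniform vector $\omega\in(q+N)^{-1/2}\{\pm1\}^{q+N}$ and an independent uniform choice among the five types below. Rows are written as linear forms, and each block is padded with zero rows to size $q$.

| Type | Rows |
|---|---|
| $\mathsf F$ | $0$ |
| $\mathsf R$ | $y+\omega^\top\hat z$ |
| $\mathsf X$ | $v_1-\eta y,\ v_2-v_1,\ \dots,\ v_q-v_{q-1}$ |
| $\mathsf Y$ | $y$ |
| $\mathsf Y'$ | $y+\sqrt\epsilon\,\omega^\top\hat z$ |

Take any consistent right-hand side and let $\alpha\ge5$. Then $A_{\max}\le4$. Type $\mathsf R$ alone gives $\mathbb EA_k^\top A_k\succeq I/(5n)$, so $\operatorname{cond}(A)^2\le20n$.

No step can reduce the error too much. By Lemma A.1(i),

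$$\epsilon\|s_k\|^2\le s_k^\top(H_k-A_k^\top A_k)s_k=s_k^\top A_k^\top A_ke_k,$$

so $\|s_k\|\le4\alpha\|e_k\|$ and

$$
\|e_k\|\ge\frac{\|e_{k-1}\|}{1+4\alpha}\ge\alpha^{-2}\|e_{k-1}\|. \tag{B.10}
$$

**Step 1: an amplifying pattern.** Consider the sequence of $T=4r+3$ types

$$\mathsf F^r\,\mathsf R\,\mathsf F^r\,\mathsf X\,\mathsf F^{r-1}\,\mathsf Y\,\mathsf Y'\,\mathsf F^r,$$

and let $e$ be the error at its start. Steps of type $\mathsf F$ vanish. In this step, $C$ denotes constants that depend only on $q$ and $N$.

At step $\mathsf R$ the window has rank one, so the step is exact and does not increase the error norm. The new value of $y$ is

$$\frac{(1+\epsilon)y-\omega^\top\hat z}{2+\epsilon}.$$

By symmetry of the signs, with probability at least $1/2$ the numerator is at least as large in modulus as the largest of its $n$ terms. That term has modulus at least $\|e\|/n$. Call the pattern *successful* if $|y|\ge\|e\|/(3n)$ after this step, and suppose that it is.

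At step $\mathsf X$ the other blocks in the window vanish, so Proposition 3.1 applies. The error norm does not increase, and $\|s\|\le\|e\|$. The step lies in the row space of the block, so $s_y=-\eta\sum_is_{v_i}$ and $|s_y|\le\|e\|/(6n)$. Afterwards $|y|\ge\|e\|/(6n)$.

At step $\mathsf Y$ the nonzero blocks in the window are $\mathsf X$ and $\mathsf Y$. The matrix $H$ is tridiagonal on $(y,v_1,\dots,v_q)$ and does not couple these coordinates to $z$. The vector $g$ is supported on $y$. Since $q_k\le q$, we have $s_{v_q}=0$ and $s_z=0$. Summing the rows of $\mathsf X$ gives

$$\eta y=\eta(y-s_y)-\sum_{i=1}^q(\mathsf Xs)_i,$$

so $\eta^2y^2\le(q+1)J(s)$ by the Cauchy–Schwarz inequality. By Lemma A.1(i), $J(s)=y(y-s_y)$. Hence the new first coordinate satisfies

$$|y-s_y|\ge\frac{\eta^2|y|}{q+1}\ge\frac{\|e\|}{C}.$$

The rows of $\mathsf X$ and $\mathsf Y$ form an invertible matrix on $(y,v)$, and $J(s)\le y^2$. Thus the new error has norm at most $C\|e\|$.

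At step $\mathsf Y'$, the residual $\rho$ of the new row therefore satisfies $|\rho|\ge\|e\|/C$ for large $\alpha$. The block $\mathsf X$ has left the window, which now has rank two. Since $q_k\ge2$, the step is exact. In the orthonormal basis $(1,0)$, $(0,\omega)$ of the row space it solves

$$
\begin{bmatrix}2+\epsilon&\sqrt\epsilon\\ \sqrt\epsilon&2\epsilon\end{bmatrix}
\begin{bmatrix}s_y\\ s_\omega\end{bmatrix}=\rho\begin{bmatrix}1\\ \sqrt\epsilon\end{bmatrix},
\qquad\text{so}\qquad
s_\omega=\sqrt\alpha\,\frac{1+\epsilon}{3+2\epsilon}\,\rho .
$$

The $z$-part of $\omega$ has norm $\sqrt{N/(q+N)}$. For large $\alpha$, a successful pattern thus ends with

$$
\|z\|\ge\sqrt\alpha\,\|e\|/C\ge2\alpha^{1/4}\|e\|. \tag{B.11}
$$

**Step 2: the gain is rarely lost.** Divide the iterations into consecutive segments of length $T$. Given the past, each segment is a successful pattern with probability at least $p_0=5^{-T}/2$. Let $t_i$ be the end of the $i$-th successful segment, and let $\Lambda_i=t_{i+1}-t_i$. Given $\mathcal F_{t_i}$, the variable $\Lambda_i/T$ is stochastically dominated by a geometric variable with parameter $p_0$. By (B.10) and (B.11), $z_{t_i}\ne0$.

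Call cycle $i$ *bad* if $\|z_{t_{i+1}-T}\|<\|z_{t_i}\|/2$. The last $r$ blocks at time $t_i$ vanish, so all later steps lie in the span of rows sampled after $t_i$.

Fix an integer $n_0$, and let $\omega_1',\dots,\omega_{n_0}'$ be the normalized $z$-parts of the next $n_0$ sign vectors. During these iterations, $z-z_{t_i}$ stays in their span. Conditionally on $\mathcal F_{t_i}$,

$$
\mathbb E\Big[\sum_{j\ne l}(\omega_j'^\top\omega_l')^2+\sum_j\frac{(\omega_j'^\top z_{t_i})^2}{\|z_{t_i}\|^2}\Big]=\frac{n_0^2}{N}.
$$

Except with probability $4n_0^2/N$, the expression in brackets is at most $1/4$. In that case the Gram matrix of the $\omega_j'$ is at least $I/2$, and the projection of $z_{t_i}$ on their span has squared norm at most $\|z_{t_i}\|^2/2$. Hence $\|z\|\ge\|z_{t_i}\|/\sqrt2$ during these iterations. Therefore

$$\mathbb P(\text{cycle }i\text{ is bad}\mid\mathcal F_{t_i})\le\mathbb P(\Lambda_i>n_0\mid\mathcal F_{t_i})+4n_0^2/N .$$

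By the Cauchy–Schwarz inequality, we can choose $n_0$ and then $N$, in terms of $r$ alone, so that $\mathbb E[\Lambda_i\mathbf 1_{\rm bad}\mid\mathcal F_{t_i}]\le1/24$.

**Step 3: the growth rate.** Use (B.11) on good cycles, and (B.10) together with (B.11) on bad ones. This gives

$$\log_\alpha\frac{\|z_{t_{i+1}}\|}{\|z_{t_i}\|}\ge\frac14-3\Lambda_i\mathbf 1_{\rm bad}.$$

The right side has conditional mean at least $1/8$ and bounded conditional second moment. The strong law for martingale differences gives, almost surely,

$$\liminf_{i\to\infty}\frac{\log_\alpha\|z_{t_i}\|}{i}\ge\frac18,\qquad\limsup_{i\to\infty}\frac{t_i}{i}\le\frac T{p_0}.$$

Also $\Lambda_i/i\to0$ by the Borel–Cantelli lemma. For $t_i\le k<t_{i+1}$, (B.10) gives $\|e_k\|\ge\alpha^{-2\Lambda_i}\|z_{t_i}\|$. Hence $\liminf_k k^{-1}\ln\|e_k\|\ge p_0\ln\alpha/(8T)$. $\square$

### Proof of Theorem 3.4

Fix $k$, and write $J=J_k(s_k)$, $d=f_k-M_ks_k$ and $\zeta=g_k-H_ks_k$. Index the blocks of the window by their age $i=0,\dots,r$, and put

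$$
R_i=A_{k-i}e_k,\qquad R_0'=b_k-A_kx_{\rm LS},\qquad R_i'=A_{k-i}e_{k-1}\quad(i\ge1).
$$

Then $R=M_ke_k$, $d=R-R'$ and $\epsilon s_k=M_k^\top d-\zeta$. Expand $\epsilon\|e_k+s_k\|^2$ and use $2d^\top R=\|R\|^2-\|R'\|^2+\|d\|^2$. This gives the energy identity

$$
\epsilon\|e_k\|^2+\|R\|^2=\epsilon\|e_{k-1}\|^2+\|R'\|^2-J+2\zeta^\top e_k. \tag{B.12}
$$

Let $\beta_i=(L-i)/(16L^2)$ and

$$V_k=\epsilon\|e_k\|^2+\sum_{i=0}^{r-1}(1+\beta_{i+1})\|A_{k-i}e_k\|^2 .$$

Multiply the inequalities $\|R_i\|^2\le\|R_i'\|^2+2d_i^\top R_i$ by $\beta_i$ and add them to (B.12). Since $\|d\|^2\le J$ and $\beta_i\le1/(16L)$, we obtain

$$
V_k+\frac{\|R\|^2}{16L^2}\le V_{k-1}+\frac{17}{16}\|R_0'\|^2-J+\frac{\sqrt J\,\|R\|}{8L}+2\zeta^\top e_k. \tag{B.13}
$$

Under (4), $\zeta=M_k^\top\xi$ with $\xi=f_k-K_k\lambda_k$, so $2\zeta^\top e_k=2\xi^\top R\le\sqrt J\,\|R\|/(8L)$. Under (5), $2\zeta^\top e_k\le J/4+\epsilon\mu\|e_k\|^2/8$. In either case, the last two terms of (B.13) sum to at most

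$$\frac J2+\frac{\|R\|^2}{32L^2}+\frac{\epsilon\mu}8\|e_k\|^2 .$$

Next, drop the old blocks from (1) and apply (A.1) to what remains. This gives

$$J\ge\rho^\top(I+\alpha A_kA_k^\top)^{-1}\rho,\qquad\rho=A_ke_{k-1}-R_0'.$$

Since $\mathbb E\,A_k^\top(I+\alpha A_kA_k^\top)^{-1}A_k=\epsilon B$, it follows that

$$\mathbb E[J\mid\mathcal F_{k-1}]\ge\tfrac12\epsilon\mu\|e_{k-1}\|^2-\sigma^2 .$$

With $\tilde V_k=V_k-\epsilon\mu\|e_k\|^2/4$, inequality (B.13) now yields

$$
\mathbb E\Big[\tilde V_k+\frac{\epsilon\mu}8\|e_k\|^2+\frac{\|R\|^2}{32L^2}\Big]\le\mathbb E\tilde V_{k-1}+\frac{25}{16}\sigma^2 .
$$

As $\tilde V_k\le\epsilon\|e_k\|^2+\frac{17}{16}\|R\|^2$, the left side is at least $(1+c)\,\mathbb E\tilde V_k$. Hence

$$\mathbb E\tilde V_k\le(1+c)^{-k}\tilde V_0+\frac{25\sigma^2}{16c}.$$

Finally, $\tilde V_k\ge(1-\mu/4)\epsilon\|e_k\|^2$, with equality for $k=0$, and $1-\mu/4\ge3/4$. This proves (6). $\square$

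### Proof of Corollary 3.5

(i) Lemma A.1(ii) and $J_k(s_k^*)\le J_k(s_k)$ give (4).

(ii) Since $\nu^2\le4\epsilon\kappa$, the test (3) implies (5).

(iii) After $j$ iterations, MINRES minimizes $\|\phi(K_k)f_k\|$ over polynomials of degree at most $j$ with $\phi(0)=1$. By (A.1), condition (4) holds once such a polynomial satisfies

$$|\phi(t)|\le\frac{\sqrt{\epsilon/t}}{16L}\qquad\text{on }[\epsilon,\epsilon\kappa].$$

We take $\phi=\phi_1\phi_2$. Let $j_1=\lfloor\sqrt\kappa\rfloor$ and

$$\phi_1(t)=\frac{\sin((2j_1+1)\theta)}{(2j_1+1)\sin\theta},\qquad t=\epsilon\kappa\sin^2\theta .$$

This is a polynomial of degree $j_1$ in $t$, with $\phi_1(0)=1$ and $|\phi_1(t)|\le\sqrt{\epsilon/t}$ on the interval. Let $\phi_2$ be the Chebyshev polynomial for $[\epsilon,\epsilon\kappa]$ of degree $j_2=\lceil\frac12\sqrt\kappa\ln(32L)\rceil$, normalized at zero. On the interval,

$$|\phi_2|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{j_2}\le2e^{-2j_2/\sqrt\kappa}\le\frac1{16L}.$$

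The total degree is at most $\sqrt\kappa\,\big(2+\frac12\ln(32L)\big)\le\sqrt\kappa\,\ln(64L)$. $\square$

## References

[1] R. Bollapragada, R. H. Byrd and J. Nocedal. Exact and inexact subsampled Newton methods for optimization. arXiv:1609.08502, 2016.

[2] F. Bouteille, P. Scalart and M. Corazza. Pseudo affine projection algorithm: new solution for adaptive identification. In *Proceedings of Eurospeech*, 1999.

[3] J. Chung, M. Chung, J. T. Slagel and L. Tenorio. Sampled limited memory methods for massive linear inverse problems. *Inverse Problems*, 36:054001, 2020. arXiv:1912.07962.

[4] R. S. Dembo, S. C. Eisenstat and T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19:400–408, 1982.

[5] M. Dereziński, D. Needell, E. Rebrova and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.

[6] G. Goldshlager, J. Hu and L. Lin. Worth their weight: randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882, 2025.

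[7] M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, 1995.

[8] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49:409–436, 1952.

[9] R. Jiang, M. Dereziński and A. Mokhtari. Stochastic Newton proximal extragradient method. arXiv:2406.01478, 2024.

[10] J. Liesen and Z. Strakoš. *Krylov Subspace Methods: Principles and Analysis*. Oxford University Press, 2013.

[11] N. Loizou and P. Richtárik. Convergence analysis of inexact randomized iterative methods. arXiv:1903.07971, 2019.

[12] S. Na, M. Dereziński and M. W. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. arXiv:2204.09266, 2022.

[13] C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. *SIAM Journal on Numerical Analysis*, 12:617–629, 1975.

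[14] C. C. Paige and M. A. Saunders. LSQR: an algorithm for sparse linear equations and sparse least squares. *ACM Transactions on Mathematical Software*, 8:43–71, 1982.

[15] M. A. Saunders. Solution of sparse rectangular systems using LSQR and CRAIG. *BIT*, 35:588–604, 1995.

[16] H.-C. Shin and A. H. Sayed. Mean-square performance of a family of affine projection algorithms. *IEEE Transactions on Signal Processing*, 52:90–102, 2004.

[17] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7:323–345, 1999.

[18] A. van der Sluis and H. A. van der Vorst. The rate of convergence of conjugate gradients. *Numerische Mathematik*, 48:543–560, 1986.
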